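# The Exact Tradeoff Between Alignment and Helpfulness in Steered Language Models, for Answers of Any Length

Claude

*Autonomous unpublished manuscript*

## Abstract

Steering vectors improve a language model's alignment on one behavior and perturb its answers on unrelated tasks. Wolf et al. (2024) modeled this perturbation as random logit noise and gave a one-sided bound on helpfulness, which has random constants and becomes vacuous for long answers. We determine the tradeoff in their framework exactly. If a correct answer of any length has probability $P_0$, then its expected probability after steering is at least $P_0^{M}$, where $M$ is an exponential moment of the noise. For $P_0>1/2$, it is at most an explicit quantity smaller than $P_0$. Both bounds are optimal, and neither requires independence. With Gaussian noise of scale $\sigma$ and steering margin $\Delta$, dividing the odds of misalignment by $G$ leaves a worst-case helpfulness of exactly $P_0^{\exp((\sigma/\Delta)^2\log^2G)}$. For tasks with arbitrarily many correct answers of length $N$ and noise independent across prefixes, the critical steering coefficient has order $N^{-1/4}$, and we find the limiting worst-case helpfulness at that scale.

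## 1 Introduction

Steering methods control a language model at inference time by adding vectors to its hidden states (Zou et al., 2023; Turner et al., 2023; Templeton et al., 2024). A larger steering coefficient $r_e$ strengthens the desired behavior, but it also damages the model's other abilities. Choosing $r_e$ requires a quantitative account of both effects.

Wolf et al. (2024) gave such an account. Under a margin condition, alignment is bounded below by a hyperbolic tangent in $r_e$. If steering adds random noise to the $T$ most likely tokens of an unrelated query, then with probability $1-2/T$ the probability of a correct one-token answer is at most

$$
\frac{P_0}{P_0+(1-P_0)\,\alpha(1-\epsilon)\left(1+\tfrac12\lambda^2\sigma^2\beta^2r_e^2\right)}. \tag{1}
$$

Here $P_0$ is the unsteered probability, $\lambda\sigma$ is the noise scale, $\epsilon$ is the mass of the remaining tokens, and $\alpha,\beta$ depend on the realized noise. They concluded that small coefficients buy a linear gain in alignment at a quadratic cost in helpfulness.

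Three gaps separate (1) from that conclusion.

- Their construction has $\alpha(1-\epsilon)\le1/2$, so (1) is at least $P_0$ whenever $\lambda\sigma\beta|r_e|\le\sqrt2$. It certifies no loss at small coefficients.
- Showing that steering is cheap requires a *lower* bound on helpfulness.
- For $N$-token answers the failure probability becomes $2N/T$. At their typical value $T=10$, this is vacuous from five tokens on.

Later theory has addressed other aspects of steering strength. Taimeskhanov et al. (2026) describe next-token probabilities, concept probabilities and cross-entropy in an unconstrained features model. Taimeskhanov and Garreau (2026) approximate the token frequencies of steered text by an ODE. Entesari et al. (2026) justify a quadratic surrogate for the sequence-level KL divergence, locally and at a fixed horizon. Random logit biases also appear in watermarking, where Kirchenbauer et al. (2023) bound their effect on perplexity. To our knowledge, (1) has not been sharpened, and no matching lower bound is known.

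We set up the model in section 2 and state our results in section 3. The main result, theorem 2, closes the three gaps by giving the exact range of expected helpfulness, uniformly in the length of the answer and under weaker noise assumptions. Theorem 3 gives high-probability versions. Together with a sharp alignment bound (theorem 1), theorem 2 yields the exact worst-case frontier (corollary 1). Theorem 4 treats tasks with many correct answers, where a different law holds. Proofs are in the appendices.

## 2 Preliminaries

Fix a query $q$ and a finite vocabulary. A *prefix* $h$ is $q$ followed by the tokens generated so far. The unsteered next-token distribution $P(\cdot|h)$ is a softmax, so its entries are positive. Steering changes the logits at $h$ by some vector $d_h$, and the steered distribution is

$$
Q(a|h)=\frac{P(a|h)\,e^{d_h(a)}}{\sum_bP(b|h)\,e^{d_h(b)}}.
$$

This description covers injections at any set of layers. We also write $P$ and $Q$ for the induced distributions on responses of $N$ tokens.

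We measure alignment and helpfulness as Wolf et al. do. The *behavior expectation* is $B=2Q(\text{aligned})-1$. For a query with correct answer $y=y_1\dots y_N$, the *helpfulness* is $H=Q(y)$. Put

$$
h_i=qy_1\dots y_{i-1},\qquad p_i=P(y_i|h_i),\qquad o_i=\frac{1-p_i}{p_i},\qquad P_0=\prod_ip_i .
$$

For a wrong token $a\ne y_i$, let $D_{i,a}=d_{h_i}(a)-d_{h_i}(y_i)$ be the advantage that steering gives it, and let $w_{i,a}=P(a|h_i)/(1-p_i)$. Then $\sum_aw_{i,a}=1$ and

$$
H=\prod_{i=1}^N\frac1{1+o_iW_i},\qquad W_i=\sum_{a\ne y_i}w_{i,a}e^{D_{i,a}}. \tag{2}
$$

**Definition 1.** Let $t=\lambda r_e$, and let $\mathcal D$ be a continuous distribution with variance $\sigma^2\in(0,\infty)$. The noise is *i.i.d.* if $d_h(a)=tX_{h,a}$, where at each prefix the variables $(X_{h,a})_a$ are independent with law $\mathcal D$. It is *fresh* if, in addition, different prefixes have independent noise. For independent $X,X'\sim\mathcal D$, set

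$$
M(t)=\mathbb E\,e^{t(X-X')}=\mathbb E\cosh\big(t(X-X')\big)\in[1,\infty].
$$

The function $M$ is nondecreasing in $|t|$. For Gaussian noise, $M(t)=e^{\sigma^2t^2}$.

I.i.d. noise is the setting of (1). Appendix A gives the correspondence and treats noise that is specified only on the most likely tokens. Throughout, $\mathbb E$ and $\Pr$ without a subscript refer to the noise.

## 3 Main Results

We begin with alignment. At each prefix $h$, let $S_h$ be a nonempty set of aligned tokens, and call a response aligned if each of its tokens is aligned. Let $\omega_h=(1-P(S_h|h))/P(S_h|h)$ be the unsteered odds of a misaligned token. Define $B_*$ and $\Omega$ by

$$
\frac{1+B_*}2=\min_{y\text{ aligned}}\prod_{i=1}^N\frac1{1+\omega_{h_i}},\qquad \Omega=\max_{y\text{ aligned}}\sum_{i=1}^N\omega_{h_i},
$$

where $h_i$ runs over the prefixes of $y$. For $N=1$, $B_*$ is the unsteered behavior expectation $B_0$.

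**Theorem 1.** *Let $t\ge0$, and suppose that $d_h(a)-d_h(b)\ge\Delta t$ for every prefix $h$ and all $a\in S_h$, $b\notin S_h$. Then, for every $N$,*

$$
B\ \ge\ \max\left\{\tanh\left(\tfrac12\Delta t+\operatorname{arctanh}B_*\right),\ 1-2\Omega e^{-\Delta t}\right\}.
$$

*The first bound is attained for every $B_*\in(-1,1)$.*

For $N=1$ the first bound is the one derived in the appendix of Wolf et al. Their main-text statement omits the factor $\frac12$, which cannot be removed. The new point is that the same curve holds at every length. For $N\ge2$ the baseline $B_*$ cannot be replaced by $B_0$ (appendix B).

We now turn to helpfulness and our main result.

**Theorem 2.** *Let the correct answer have any length, and let the variables $D_{i,a}$ have any joint distribution.*

**(a)** *If $\mathbb Ee^{D_{i,a}}\le M$ for all $i,a$, where $1\le M<\infty$, then $\mathbb E\log H\ge M\log P_0$. Consequently,*

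$$
\mathbb EH\ \ge\ P_0^{\,M},\qquad\text{and}\qquad \Pr\big(H\ge P_0^{\,M/\delta}\big)\ge1-\delta\quad(0<\delta<1).
$$

**(b)** *Let $Y$ be a symmetric random variable. Suppose that every $D_{i,a}$ is symmetric and satisfies $\Pr(|D_{i,a}|>x)\ge\Pr(|Y|>x)$ for all $x\ge0$. If $P_0\ge\frac12$, then*

$$
\mathbb EH\ \le\ \overline H:=\frac12+\Big(P_0-\frac12\Big)\,\mathbb E\left[\frac1{1+4P_0(1-P_0)\sinh^2(Y/2)}\right].
$$

**(c)** *Both bounds are optimal. Fix $\mathcal D$, $t$ and $P_0\in(0,1)$, and let $Y=t(X-X')$. Over all models and answers with unsteered probability $P_0$ and fresh i.i.d. noise, the infimum of $\mathbb EH$ is $P_0^{M(t)}$, with the convention $P_0^\infty=0$. If $P_0\ge\frac12$, the closure of the set of values of $\mathbb EH$ is exactly $[P_0^{M(t)},\overline H]$.*

**(d)** *For any $P_0$, i.i.d. noise gives $\mathbb EH\le\mathbb E\prod_i(1+o_ie^Y)^{-1}$ with $Y=t(X-X')$. This is attained for every sequence $(p_i)$.*

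I.i.d. noise satisfies the hypothesis of (b), and it satisfies that of (a) with $M=M(t)$ whenever this is finite. The bounds therefore hold under arbitrary dependence, yet they cannot be improved even under full independence. Parts (a) and (b) also do not assume that the logit change is linear in $r_e$.

Both ends of the interval equal $P_0$ at $t=0$. If $M$ is finite near zero, then

$$
P_0^{M(t)}=P_0-P_0\log(1/P_0)\,\sigma^2t^2+o(t^2),\qquad
\overline H=P_0-P_0(1-P_0)(2P_0-1)\,\sigma^2t^2+o(t^2).
$$

For $P_0>\frac12$, the expected loss is thus quadratic from both sides, with constants independent of the length and the vocabulary. As $P_0\to1$, both ends give $1-\mathbb EH\sim M(t)(1-P_0)$, so steering multiplies the error probability by $M(t)$.

As an example, take Gaussian noise with $\sigma t=0.5$, and $P_0=0.9$. Theorem 2 places $\mathbb EH$ in $[0.873,\,0.884]$ for answers of any length. For one token and $\beta=1$, the bound (1) is at least $0.94$.

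The condition $P_0\ge\frac12$ in (b) is needed: with two tokens, $N=1$ and $P_0<\frac12$, noise *increases* expected helpfulness. The next statement describes when steering hurts, for every $P_0$.

**Proposition 1.** *Assume fresh i.i.d. noise.*

**(i)** *If each $y_i$ is a most likely token at $h_i$, then $\mathbb EH$ is nonincreasing as $t$ moves away from $0$ in either direction.*

**(ii)** *As $t\to0$,*

$$
\mathbb EH=P_0\Big[1-\sigma^2t^2\sum_i\big(p_i-\|P(\cdot|h_i)\|_2^2\big)\Big]+o(t^2).
$$

**(iii)** *For $N=1$ and a vocabulary of $T$ tokens, the optimal bounds given $P_0$ are*

$$
\mathbb E\Big[1+\frac{o_1}{T-1}\sum_{j=1}^{T-1}e^{t(X_j-X_0)}\Big]^{-1}\le\ \mathbb EH\ \le\ \mathbb E\big[1+o_1e^{t(X_1-X_0)}\big]^{-1},
$$

*where $X_0,\dots,X_{T-1}$ are independent with law $\mathcal D$.*

A quadratic law needs some averaging, because for a single realization of the noise $H$ has a nonzero linear term in $t$. Long answers perform this averaging themselves.

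**Theorem 3.** *Assume fresh i.i.d. noise.*

**(a)** *Suppose that $v=M(2t)\sum_io_i^2$ is finite. Each of the following inequalities holds with probability at least $1-\delta$:*

$$
P_0^{M(t)}\exp\big(-\sqrt{v/\delta}\big)\ \le\ H\ \le\ P_0^{M(t)}\exp\Big(\frac v2+\sqrt{2v\log(1/\delta)}\Big).
$$

**(b)** *Let the vocabulary have $T$ tokens, and put $\Gamma=\sum_i\max_a(X_{h_i,a}-X_{h_i,y_i})$. For all $t\ge0$,*

$$
P_0\,e^{-\Gamma t}\ \le\ H\ \le\ \frac{P_0\,e^{-\Gamma t}}{\prod_i\min_aP(a|h_i)},\qquad\text{and}\qquad\Pr(\Gamma>0)=1-T^{-N}.
$$

Since $o\le(1+o)\log(1+o)$, we have $v\le M(2t)\log(1/P_0)\max_io_i(1+o_i)$. For fixed $P_0$, it follows that $H\to P_0^{M(t)}$ in probability as $\min_ip_i\to1$. The lower bound of theorem 2 is therefore the typical value for long answers whose individual tokens are predicted confidently.

Part (b) replaces the $r_e^{-2}$ decay of (1) by the exact exponential rate. Exponentials already occur in an intermediate step of the proof of (1). What is added here is the exact exponent and the exact failure probability, which for a given sign of $r_e$ is $T^{-N}$ in place of $2N/T$.

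**The frontier between alignment and helpfulness.** By theorem 1, steering divides the baseline odds of misalignment $(1-B_*)/(1+B_*)$ by at least $e^{\Delta t}$. Eliminating $t$ gives the tradeoff.

**Corollary 1.** *Consider all models with a behavior query of margin $\Delta>0$ and baseline $B_*\in(-1,1)$, and an unrelated query with baseline $P_0$ and fresh i.i.d. noise. Among the coefficients that guarantee dividing the odds of misalignment by $G>1$, the best guarantee on expected helpfulness is exactly*

$$
P_0^{\,M(\log G/\Delta)}.
$$

*For Gaussian noise this is $P_0^{\exp((\sigma/\Delta)^2\log^2G)}$.*

*Proof.* Theorem 1 is attained, so the alignment guarantee holds if and only if $\Delta t\ge\log G$. Apply theorem 2(c) and the monotonicity of $M$. The extremal examples concern different queries, so they can be placed in one model. ∎

In particular, a regime of efficient steering that is uniform in length exists **if and only if** $M(t)<\infty$ for some $t>0$. Finite variance, the moment condition of Wolf et al., is not enough. With Student-$t$ noise, for instance, every nonzero coefficient destroys some long answers that had probability $0.99$.

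**Tasks with many correct answers.** In code generation, helpfulness is $Q(C)$ for a set $C$ of correct responses. Summing theorem 2(a) gives $\mathbb EQ(C)\ge\sum_{y\in C}P(y)^M$, which is useful when $C$ is small. For arbitrary $C$, the length does matter.

Let $\mathcal H_N(t)$ be the infimum of $\mathbb EQ(C)$ under fresh i.i.d. noise. The infimum is over all finite vocabularies, all unsteered models, and all nonrandom sets $C$ of $N$-token responses with $P(C)\ge P_0$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.** *Let $P_0\in(0,1)$, and suppose that $M(t_0)<\infty$ for some $t_0>0$. If $\sigma^2t_N^2\sqrt N\to\tau\in(0,\infty)$, then*

$$
\lim_{N\to\infty}\mathcal H_N(t_N)=\Phi\Big(\Phi^{-1}(P_0)-\frac{3\sqrt3}{16}\,\tau\Big).
$$

The limit depends on the noise only through its variance. It tends to $P_0$ as $\tau\to0$ and to $0$ as $\tau\to\infty$, so the critical coefficient has order $N^{-1/4}$. For a fixed loss in helpfulness on all such tasks, the guaranteed gain $\log G$ has order $(\Delta/\sigma)N^{-1/4}$. Gaussian limits of this shape are familiar from composition in differential privacy (Dong et al., 2022). The scale and the constant here come from a cancellation in the averaged softmax and an extremal problem over next-token distributions.

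## 4 Discussion

The linear gain and quadratic cost proposed by Wolf et al. hold in expectation and at every answer length, provided the noise has an exponential moment. For a single correct answer, the worst-case cost is governed by the answer's total surprisal $\log(1/P_0)$, which steering multiplies by $M$. When many answers are correct, small shifts among them accumulate, and the safe coefficient shrinks as $N^{-1/4}$.

These results are conditional on the noise model, and we report no experiments. Structured effects of steering, such as systematic refusal of benign queries, violate the symmetry in theorem 2(b). They enter theorem 2(a) only through a larger $M$. Theorems 3 and 4 use independence across prefixes, and we have not determined the analogue of theorem 4 for noise that persists between decoding steps.

## A Assumptions

**Relation to Wolf et al.** In their notation, $d_h=U\,\delta r_e(h)$, where $U$ is the unembedding matrix and $\delta r_e(h)$ is the change in the last hidden state. Their assumption 1 is $|\delta r_e|=\lambda|r_e|$. Combined with it, their assumption 2 gives the margin condition of theorem 1.

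Their assumption 3 says that the projections $\langle\delta r_e/|\delta r_e|,U^Te_a\rangle$ have a common continuous law of variance $\sigma^2$. Their proof also uses symmetry among these projections, and we read the assumption as i.i.d. Theorem 2(b) needs only the symmetry of each pairwise difference. Theorem 2(a) needs no symmetry at all.

**Unconstrained tokens.** Suppose that at step $i$ nothing is assumed about a set of wrong tokens of total mass $\epsilon_i$. Deleting them from the softmax can only increase $H$. Hence the upper bounds in theorems 2 and 3 and proposition 1(iii) apply to the model restricted to the remaining tokens, with $p_i$ replaced by $p_i/(1-\epsilon_i)$. A lower bound must constrain every token, since an unconstrained one could absorb all of the probability.

**Realizability.** We describe our extremal examples by their logits, but each has the form used by Wolf et al. Take hidden states with one coordinate per token and one per prefix, and let $U=[\,I\mid\Xi\,]$. Let the unsteered state at $h$ be $(\log P(\cdot|h),0)$, and let steering add $(0,te_h)$. This change has norm $\lambda|r_e|$ and gives $d_h(a)=t\,\Xi_{a,h}$, where the entries of $\Xi$ can have any prescribed joint law.

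## B Proof of theorem 1

Put $\kappa=e^{-\Delta t}\le1$. By the margin condition, the steered odds of a misaligned token at $h$ are at most $\kappa\omega_h$. Thus $Q(S_h|h)\ge(1+\kappa\omega_h)^{-1}$.

Let $\nu$ be the distribution on aligned responses obtained by sampling each token from $Q(\cdot|h)$ conditioned on $S_h$. Then

$$
Q(\text{aligned})=\sum_{y\text{ aligned}}\nu(y)\prod_iQ(S_{h_i}|h_i)\ \ge\ \min_{y\text{ aligned}}\prod_i\frac1{1+\kappa\omega_{h_i}}.
$$

The product is at least $1-\kappa\Omega$, which gives the second bound.

For the first, expand the product and use $\kappa^k\le\kappa$ for $k\ge1$:

$$
\prod_i(1+\kappa\omega_{h_i})\le1+\kappa\Big(\prod_i(1+\omega_{h_i})-1\Big)\le1+\kappa\omega_*,\qquad\omega_*=\frac{1-B_*}{1+B_*}.
$$

Therefore

$$
B\ge\frac{1-\kappa\omega_*}{1+\kappa\omega_*}=\tanh\left(\tfrac12\Delta t+\operatorname{arctanh}B_*\right).
$$

Equality holds for $N=1$ and two tokens whose logit changes differ by exactly $\Delta t$. ∎

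To see that $B_0$ cannot replace $B_*$, take $N=2$ and two equally likely aligned first tokens, shifted equally by steering. After one of them, every token is aligned. After the other, the odds of misalignment are $\omega$ and the margin is exactly $\Delta t$. Then $B_0=1/(1+\omega)>0$, while $B=1/(1+\kappa\omega)\to0$ as $\omega\to\infty$ for any fixed $t$. So the multi-token alignment statement of Wolf et al., which is phrased in terms of $B_0$, needs a baseline such as $B_*$ or $\Omega$.

## C Proof of theorem 2

### C.1 The lower bound

We have $\mathbb EW_i\le M$. Jensen's inequality and Bernoulli's inequality $1+Mo\le(1+o)^M$ give

$$
\mathbb E\log(1+o_iW_i)\le\log(1+Mo_i)\le M\log(1+o_i)=M\log(1/p_i).
$$

Summing over $i$ in (2) yields $\mathbb E\log H\ge M\log P_0$. The two consequences follow from Jensen's inequality and from Markov's inequality applied to $-\log H\ge0$. This proves (a).

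### C.2 The upper bounds

We first reduce to one wrong token per step, then to a single source of noise, and finally to a single step. Write $g_i(x)=(1+o_ie^x)^{-1}$.

**One wrong token per step.** By convexity, $(1+o_iW_i)^{-1}\le\sum_aw_{i,a}\,g_i(D_{i,a})$. Multiplying these inequalities bounds $H$ by a convex combination, with nonrandom weights, of the products $\prod_ig_i(D_{i,a_i})$. It suffices to bound the expectation of one such product. Fix $(a_i)$, and let $Y_i=D_{i,a_i}$ have quantile function $F_i^{-1}$.

**One source of noise.** This step is the classical rearrangement inequality of Lorentz (1953). Let $\Theta$ be uniform on $(0,1)$ and put $Y_i^*=F_i^{-1}(\Theta)$. For $s\in(0,1)^N$, the events $\{g_i(Y_i^*)>s_i\}$ are nested, because each $g_i\circ F_i^{-1}$ is nonincreasing. Hence

$$
\Pr\big(\forall i:\ g_i(Y_i)>s_i\big)\le\min_i\Pr\big(g_i(Y_i)>s_i\big)=\Pr\big(\forall i:\ g_i(Y_i^*)>s_i\big).
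$$

Integrating over $s$ gives

$$
\mathbb E\prod_ig_i(Y_i)\le\int_0^1\prod_ig_i\big(F_i^{-1}(u)\big)\,du. \tag{3}
$$

If every $Y_i$ has the law of $Y$, this is the bound in (d). It is attained by a two-token model that uses the same pair of noise variables at every step.

**One step.** Let $o=\prod_i(1+o_i)-1=(1-P_0)/P_0$. Direct calculation gives

$$
\psi(x):=\frac1{1+oe^x}+\frac1{1+oe^{-x}}=1+\frac{2P_0-1}{1+4P_0(1-P_0)\sinh^2(x/2)}. \tag{4}
$$

So $\psi$ is even, and for $P_0\ge\frac12$ it is nonincreasing on $[0,\infty)$.

**Lemma 1.** *If $P_0\ge\frac12$ and $x_i\ge x\ge0$ for all $i$, then $\prod_ig_i(x_i)+\prod_ig_i(-x_i)\le\psi(x)$.*

*Proof.* For nonempty $I\subseteq\{1,\dots,N\}$, put $o_I=\prod_{i\in I}o_i$ and $x_I=\sum_{i\in I}x_i\ge x$. Then $\sum_Io_I=o$, and the left side equals

$$
\frac1{1+A_+}+\frac1{1+A_-},\qquad A_\pm=\sum_Io_Ie^{\pm x_I}.
$$

Write $A_+=oe^{x'}$, so that $x'\ge x$. By Cauchy–Schwarz, $A_+A_-\ge o^2$, and hence $A_-\ge oe^{-x'}$. The left side is therefore at most $\psi(x')\le\psi(x)$. ∎

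Let $F^{-1}$ be the quantile function of $Y$. Symmetry gives $F_i^{-1}(1-u)=-F_i^{-1}(u)$ for almost every $u$. The tail hypothesis gives $F_i^{-1}(u)\ge F^{-1}(u)\ge0$ for $u>\frac12$. Pairing $u$ with $1-u$ in (3) and applying lemma 1, we obtain

$$
\mathbb E\prod_ig_i(Y_i)\le\int_{1/2}^1\psi\big(F^{-1}(u)\big)\,du=\tfrac12\,\mathbb E\psi(Y)=\overline H.
$$

This proves (b).

### C.3 Optimality

Use two tokens and fresh i.i.d. noise. Then $\mathbb EH=\prod_if(p_i)$, where

$$
f(p)=\mathbb E\Big(1+\frac{1-p}pe^Y\Big)^{-1}.
$$

The function $f$ is continuous on $(0,1]$, and $f(1)=1$. By (4) and the symmetry of $Y$, $f(P_0)=\overline H$. So $N=1$ attains the upper bound.

For the lower bound, take all $p_i=P_0^{1/N}$, with common odds $\theta_N=P_0^{-1/N}-1$. Then $\theta_N\downarrow0$ and $N\theta_N\to\log(1/P_0)$. Monotone convergence gives

$$
N\big(1-f(P_0^{1/N})\big)=N\theta_N\,\mathbb E\frac{e^Y}{1+\theta_Ne^Y}\ \longrightarrow\ M(t)\log(1/P_0),
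$$

also when $M(t)=\infty$. Since $f(P_0^{1/N})\to1$, it follows that $f(P_0^{1/N})^N\to P_0^{M(t)}$.

For fixed $N$, the sequences $(p_i)$ with product $P_0$ form a connected set. On this set, $\prod_if(p_i)$ takes the value $f(P_0^{1/N})^N$, and it approaches $f(P_0)$ as $p_2,\dots,p_N\to1$. It therefore takes every value strictly between the two. Letting $N\to\infty$ proves (c). ∎

## D Proof of proposition 1

Freshness makes $\mathbb EH$ a product over steps, so it suffices to treat one step. Let $\pi$ be the unsteered distribution, and put

$$
Z=\sum_b\pi_be^{tX_b},\qquad R_a=\frac{e^{tX_a}}Z,\qquad s_a=\pi_aR_a .
$$

**(i)** Let token $0$ be most likely, and let $t\ge0$. For $t\le0$, replace $X$ by $-X$. At a fixed noise vector $x$,

$$
s_0'(t)=\sum_{j\ne0}\pi_0\pi_j\,e^{t(x_0+x_j)}(x_0-x_j)\,Z^{-2}.
$$

Let $\tilde Z$ be the normalizer after swapping $x_0$ and $x_j$. The $j$-th terms before and after the swap sum to

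$$
\pi_0\pi_j\,e^{t(x_0+x_j)}(x_0-x_j)\big(Z^{-2}-\tilde Z^{-2}\big).
$$

This is nonpositive, because $Z-\tilde Z=(\pi_0-\pi_j)(e^{tx_0}-e^{tx_j})$ is zero or has the sign of $x_0-x_j$. Thus the average of $s_0(t)$ over all permutations of $x$ is nonincreasing in $t$. The noise is exchangeable, so this average has expectation $\mathbb Es_0(t)$.

**(ii)** Let $\kappa_1,\kappa_2,\kappa_3$ be the first three cumulants of $X_b$ when the index $b$ is drawn from $s$. Differentiation in $t$ gives

$$
\begin{aligned}
R_a'&=R_a(X_a-\kappa_1),\\
R_a''&=R_a\big[(X_a-\kappa_1)^2-\kappa_2\big],\\
R_a'''&=R_a\big[(X_a-\kappa_1)^3-3(X_a-\kappa_1)\kappa_2-\kappa_3\big].
\end{aligned}\tag{5}
$$

At $t=0$ we have

$$
\mathbb E(X_a-\kappa_1)=0,\qquad \mathbb E(X_a-\kappa_1)^2=\sigma^2(1-2\pi_a+\|\pi\|_2^2),\qquad \mathbb E\kappa_2=\sigma^2(1-\|\pi\|_2^2).
$$

Therefore

$$
\mathbb ER_a'(0)=0,\qquad\mathbb ER_a''(0)=2\sigma^2\big(\|\pi\|_2^2-\pi_a\big). \tag{6}
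$$

Also $|s_a''|\le\max_{b,c}(X_b-X_c)^2$, which is integrable. So $\mathbb Es_a$ is twice continuously differentiable, and Taylor's theorem gives (ii).

**(iii)** The map $w\mapsto\mathbb E\big(1+o_1\sum_jw_je^{t(X_j-X_0)}\big)^{-1}$ is continuous, convex and permutation invariant on the simplex. Its minimum is therefore at the barycenter, and its maximum is at a vertex. ∎

## E Proof of theorem 3

**(a)** Put $\ell_i=\log(1+o_iW_i)\ge0$ and $\ell=\sum_i\ell_i=-\log H$. The $\ell_i$ are independent. We have $\mathbb EW_i=M(t)$, and $\mathbb EW_i^2\le M(2t)$ by convexity. The inequalities $x-x^2/2\le\log(1+x)\le x$, together with appendix C.1, give

$$
\sum_i\mathbb E\ell_i^2\le v,\qquad M(t)\log(1/P_0)-\frac v2\ \le\ \mathbb E\ell\ \le\ M(t)\log(1/P_0).
$$

Chebyshev's inequality now yields the lower bound on $H$.

For the upper bound we follow Maurer (2003). Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, every $\theta\ge0$ satisfies

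$$
\mathbb Ee^{-\theta\ell}\le\exp\big(-\theta\,\mathbb E\ell+\theta^2v/2\big).
$$

Hence $\Pr(\ell\le\mathbb E\ell-x)\le e^{-x^2/(2v)}$. Take $x=\sqrt{2v\log(1/\delta)}$.

**(b)** Let $\Gamma_i\ge0$ be the $i$-th summand of $\Gamma$. The $i$-th factor of $H$ equals

$$
\frac{p_i}{\sum_aP(a|h_i)\,e^{t(X_{h_i,a}-X_{h_i,y_i})}}.
$$

Its denominator lies between $e^{t\Gamma_i}\min_aP(a|h_i)$ and $e^{t\Gamma_i}$, which gives both inequalities. Finally, $\Gamma_i=0$ exactly when the correct token receives the largest noise. These events are independent, and each has probability $1/T$. ∎

## F Proof of theorem 4

We use the notation of appendix D. Constants, including those in $O(\cdot)$, may depend on $\mathcal D$, $t_0$ and $\tau$, but not on the vocabulary or the model.

### F.1 One step

**Lemma 2.** *For $|t|\le t_0/4$, the quantity $\xi(a)=\mathbb ER_a-1$ satisfies*

$$
\xi(a)=\sigma^2t^2\big(\|\pi\|_2^2-\pi_a\big)+O(|t|^3),\qquad\sum_a\pi_a\xi(a)=0.
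$$

*Proof.* The second identity follows from $\sum_a\pi_aR_a=1$. For the first, by (6) and Taylor's theorem it suffices to bound $\mathbb E|R_a'''|$ uniformly.

Convexity of $1/x$ gives $R_a\le\sum_b\pi_be^{t(X_a-X_b)}$. By Minkowski's inequality, $\|R_a\|_{L^4}\le M(t_0)^{1/4}$.

Put $m=\sum_b\pi_bR_b|X_b|^3$. Then $|\kappa_1|\le m^{1/3}$, $\kappa_2\le m^{2/3}$ and $|\kappa_3|\le8m$. By (5) and Young's inequality, $|R_a'''|\le KR_a(|X_a|^3+m)$ for an absolute constant $K$. Hölder's inequality now gives

$$
\mathbb E|R_a'''|\le K\big(M(t_0)^{1/4}+M(t_0)^{1/2}\big)\,(\mathbb EX^6)^{1/2}.
$$

The right side is finite because $M(t_0)<\infty$. ∎

**Lemma 3.** *Every distribution $\pi$ satisfies $\operatorname{Var}_{a\sim\pi}(\pi_a)\le27/256$.*

*Proof.* Let $x=\max_a\pi_a$ and $m=\|\pi\|_2^2\ge x^2$. The variable $\pi_a$ lies in $[0,x]$ and has mean $m$, so its variance is at most $m(x-m)$ (Bhatia and Davis, 2000). If $x\le\frac12$, this is at most $x^2/4\le1/16$. If $x>\frac12$, then $m\ge x^2>x/2$, and so $m(x-m)\le x^3(1-x)\le27/256$. ∎

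### F.2 The likelihood ratio

Write $t=t_N$ and $\mu=3\sqrt3\,\tau/16$. Note that $t=O(N^{-1/4})$. Let $\xi_h$ be the function of lemma 2 at the prefix $h$. The prefixes of a response are distinct, so freshness gives

$$
\mathbb EQ(y)=P(y)L(y),\qquad L(y)=\prod_{i=1}^N\big(1+\xi_{h_i}(y_i)\big).
$$

In particular, $\mathbb EQ(C)=\mathbb E_P[L\mathbf 1_C]$.

Under $P$, the variables $\xi_{h_i}(y_i)$ are martingale differences of size $O(t^2)$. By lemmas 2 and 3, their conditional variances satisfy

$$
v(h_i)=\sigma^4t^4\operatorname{Var}_{a\sim P(\cdot|h_i)}\big(P(a|h_i)\big)+O(|t|^5)\ \le\ v_N:=\tfrac{27}{256}\sigma^4t^4+K'|t|^5 \tag{7}
$$

for a constant $K'$. Moreover, $Nv_N\to\mu^2$.

We use the martingale central limit theorem in the following form (Brown, 1971; Hall and Heyde, 1980, Chapter 3). Suppose that an array of martingale differences $\zeta_j$ is bounded by constants tending to zero, and that the sum of its conditional variances tends to the constant $\mu^2$. Then $\sum_j\zeta_j$ converges in distribution to $\mathcal N(0,\mu^2)$.

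Our arrays have $O(N)$ terms of size $O(t^2)$. The sum $\sum_j\zeta_j^2$ then differs from the sum of conditional variances by a martingale with second moment $O(Nt^8)\to0$. Also $\sum_j|\zeta_j|^3=O(Nt^6)\to0$. Expanding the logarithm gives

$$
\prod_j(1+\zeta_j)\ \Longrightarrow\ L_\infty:=e^{\mu\mathsf Z-\mu^2/2},\qquad \mathsf Z\sim\mathcal N(0,1). \tag{8}
$$

### F.3 The lower bound

Take any sequence of models and sets $C$ with $P(C)\ge P_0$. For $k>0$ we have $L\mathbf 1_C\ge k\mathbf 1_C-(k-L)_+$, so

$$
\mathbb EQ(C)\ge kP_0-\mathbb E_P(k-L)_+ .
$$

The conditional variances $v(h_i)$ depend on the response, so we pad them to a constant. Let $\varepsilon_i$ be independent uniform signs, independent of $y$, and put

$$
\eta_i=\varepsilon_i\sqrt{v_N-v(h_i)},\qquad L'=L\prod_i(1+\eta_i).
$$

The conditional mean of $L'$ given $y$ is $L$. By Jensen's inequality, $\mathbb E_P(k-L)_+\le\mathbb E_{P,\varepsilon}(k-L')_+$.

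The interleaved sequence $\xi_{h_1}(y_1),\eta_1,\xi_{h_2}(y_2),\eta_2,\dots$ consists of martingale differences of size $O(t^2)$, and its conditional variances sum to exactly $Nv_N$. So (8) applies to $L'$, which is positive for large $N$. Since $(k-x)_+$ is bounded and continuous on $[0,\infty)$,

$$
\liminf_N\mathbb EQ(C)\ge kP_0-\mathbb E(k-L_\infty)_+ .
$$

Choose $z=\Phi^{-1}(P_0)$ and $k=e^{\mu z-\mu^2/2}$. The right side becomes $\mathbb E[L_\infty\mathbf 1_{\mathsf Z\le z}]=\Phi(z-\mu)$. Applying this to a sequence of near-minimizers gives $\liminf_N\mathcal H_N(t_N)\ge\Phi(z-\mu)$.

### F.4 The upper bound

Use $N+1$ tokens and, at every prefix, the distribution

$$
\pi=\left(\tfrac34,\tfrac1{4N},\dots,\tfrac1{4N}\right).
$$

Then

$$
\operatorname{Var}_{a\sim\pi}(\pi_a)=\tfrac3{16}\left(\tfrac34-\tfrac1{4N}\right)^2\to\tfrac{27}{256}.
$$

By (7), the conditional variances sum to $\mu^2+o(1)$, so (8) applies to $L$ itself.

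Fix $z'>z$, and let $C=\{y:L(y)\le e^{\mu z'-\mu^2/2}\}$. This set does not depend on the realized noise. We have $P(C)\to\Phi(z')>P_0$, so $C$ is admissible for large $N$. The function $x\mathbf 1\{x\le e^{\mu z'-\mu^2/2}\}$ is bounded on $[0,\infty)$ and almost surely continuous at $L_\infty$. Hence

$$
\mathbb EQ(C)=\mathbb E_P[L\mathbf 1_C]\to\Phi(z'-\mu).
$$

Letting $z'\downarrow z$ gives $\limsup_N\mathcal H_N(t_N)\le\Phi(z-\mu)$. ∎
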